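# Doubly Buffered AUC and the Limit of Efficient AUC Maximization by Linear Scoring Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Buffered AUC (bAUC) is a lower bound on AUC that can be maximized over linear scoring functions by linear programming. We ask for the best efficiently attainable bound, concave or not, among those determined by the score distributions of the two classes. Buffering each class separately gives a new metric, Doubly Buffered AUC (dAUC). Its risk $R=1-\mathrm{dAUC}$ lies between $p^2$ and $p$, where $p=1-\mathrm{bAUC}$, and the quadratic gain does occur. For every fixed $\varepsilon>0$, we give a polynomial-time algorithm that returns, on any data set, a linear scoring function with $1-\mathrm{AUC}\le(1+\varepsilon)\inf_wR(w)$. The weights may be restricted to a polyhedral cone. Assuming $\mathrm P\ne\mathrm{NP}$, we prove lower bounds for algorithms that output linear scoring functions. When the cone is part of the input, $R$ is the exact polynomial-time threshold for every pair of finitely supported rational score distributions. With unrestricted weights and $R\le1/2$, the threshold lies between $R/2$ and $R$, and $R$ is the least attainable bound that is monotone in the scores. The result for cones extends, with additive error, to partial AUC and other monotone, uniformly continuous ROC metrics.

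**Keywords** AUC · Buffered AUC · Buffered Probability of Exceedance · RankSVM · Convex Order · Linear Programming · Hardness of Approximation

## 1 Introduction

In binary classification, the Area Under the ROC Curve (AUC) is usually maximized through a surrogate. Norton and Uryasev [12] explained the best known surrogate, the pairwise hinge loss of RankSVM [8], in terms of Buffered Probability of Exceedance (bPOE). Applying bPOE to the ranking error gives Buffered AUC (bAUC). Using a result of [10], they identified bAUC as the tightest quasi-concave lower bound on AUC that depends only on the distribution of the ranking error. They suggested that maximizing it may be the best heuristic for maximizing AUC in some applications, and its tightness continues to motivate new methods [14].

Behind this suggestion is a more basic question. Suppose that some linear function scores the two classes well. How large an AUC can an efficient algorithm then guarantee? Concavity is only one route to efficiency. Moreover, the ranking error is the difference of two *independent* scores, and bAUC makes no use of this independence.

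Earlier work approaches the question from two sides. Nemirovski and Shapiro [11] and Ben-David et al. [1] show that the hinge function is best, or nearly best, within families of convex surrogates. These results do not cover general algorithms. Guruswami and Raghavendra [6] and Feldman et al. [5] show that it is NP-hard to find a halfspace noticeably better than chance even when a nearly perfect one exists. These results do not say which score distributions make the problem hard.

We answer the question with a metric called Doubly Buffered AUC (dAUC). Write $r=1-\mathrm{AUC}$, $p=1-\mathrm{bAUC}$ and $R=1-\mathrm{dAUC}$. We show that $r\le R$ and $p^2\le R\le p$. There are planar data sets on which every bAUC maximizer has $r$ of order at least $1/L$, while $\inf_wR(w)=O(1/L^2)$. Once bounds may depend on both score distributions, there is no tightest quasi-concave lower bound on AUC, and dAUC is the upper envelope of all of them.

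Our main result is that this envelope marks the limit of efficient computation. For fixed $\varepsilon$, one polynomial-time algorithm achieves $r\le(1+\varepsilon)\inf_wR(w)$ on every data set, however small the infimum is. It needs no information about the best scoring function.

Conversely, assume $\mathrm P\neq\mathrm{NP}$, fix any two finitely supported rational score distributions, and promise that some linear function produces them. If the weights must lie in a given polyhedral cone, no polynomial-time algorithm can always find a linear function with $r\le R-\varepsilon$. For unrestricted weights and $R\le1/2$, the same holds with $R/2$ in place of $R$. This factor of two disappears for *monotone* guarantees, meaning those that do not worsen when positive scores rise or negative scores fall.

Several ingredients come from earlier work. Extremal tail bounds for two independent summands go back at least to [9]. Enumerating rounded monotone profiles is a familiar device in ordered optimization [3]. Our reduction uses the subspace encoding of Smooth Label Cover and the Berry–Esseen test of [7, 2], with the decoding argument adjusted so that it does not depend on scale.

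Section 2 fixes notation. Section 3 defines dAUC and compares it with concave bounds. Section 4 gives the algorithm and a generalization guarantee. Section 5 proves the lower bounds, and Section 6 treats other ROC metrics. The reduction is in Appendix A.

## 2 AUC and Buffered AUC

A *data set* consists of a list of $m^+\ge1$ positive points and a list of $m^-\ge1$ negative points in $\mathbb Q^d$, with repetitions allowed. Put $N=m^++m^-$. Let $X^+,X^-$ be independent uniform draws from the two lists. For a scoring function $h$, write
$$U=h(X^-),\qquad S=h(X^+),\qquad r(h)=1-\mathrm{AUC}(h)=P(U\ge S).$$
As in [12], ties count as errors. For $h(x)=w^Tx$ we write $r(w)$, and similarly for other metrics. The vector $w$ ranges over a polyhedral cone $K$ given by rational inequalities. The unrestricted case is $K=\mathbb R^d$.

The *score pair* of $h$ is the pair $\mu=(\mu^-,\mu^+)$ of distributions of $U$ and $S$. They have finite supports and rational masses. We call $\mu$ *rational* if the support points are rational too, and *separated* if $\max U\le\min S$.

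With $[x]^+=\max\{x,0\}$, the formula of [12] reads
$$p(h)=1-\mathrm{bAUC}(h)=\inf_{a\ge0}E[a(U-S)+1]^+.\tag{1}$$
Equivalently, $p(h)$ is the largest mass of a measure $\pi$, dominated by the joint distribution of $(U,S)$, for which $\int(u-s)\,d\pi\ge0$. By (1), every minimizer of the unregularized RankSVM loss $E[U-S+1]^+$ over $K$ maximizes bAUC.

## 3 Doubly Buffered AUC: A Metric for Two Score Distributions

### 3.1 Doubly Buffered AUC

The measure $\pi$ averages an arbitrary collection of *pairs*. The new metric only averages scores *within each class*. It is defined through the partial moments
$$f(t)=E[U-t]^+,\qquad g(t)=E[t-S]^+.$$

**Definition 1.** *A pair $(\alpha,\beta)$ of finitely supported nonnegative measures on $\mathbb R$, each of mass at most one, is admissible if*
$$\int[u-t]^+d\alpha(u)\le f(t),\qquad\int[t-s]^+d\beta(s)\le g(t)\qquad\text{for all }t\in\mathbb R.\tag{2}$$
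*Its value is $(\alpha\otimes\beta)\{u\ge s\}$. Let $R(h)=R(\mu)$ be the supremum of the values of admissible pairs, and let $\mathrm{dAUC}(h)=1-R(h)$.*

We will use four elementary properties.

- **(P1)** The pair $\mu$ is admissible, so $r\le R$. Also, $R$ is unchanged by translating $h$, multiplying it by a positive number, or replacing $(U,S)$ with $(-S,-U)$.
- **(P2)** If two score pairs satisfy $f\le\lambda f^*$ and $g\le\lambda g^*$ with $\lambda\ge1$, then $R\le\lambda^2R^*$. To see this, divide $\alpha$ and $\beta$ by $\lambda$.
- **(P3)** An admissible $\alpha$ has no mass above $\max U$, and an admissible $\beta$ has none below $\min S$.
- **(P4)** If $U\le t\le S$ for a constant $t$, then $R=r=P(U=t)P(S=t)$. Indeed, (2) just below and just above $t$ gives $\alpha\{t\}\le P(U=t)$ and $\beta\{t\}\le P(S=t)$.

A *pooling* of $\mu$ writes each of $\mu^-$ and $\mu^+$ as a finite mixture of probability distributions, called *pools*, with all mixture weights and masses rational. Draw one pool from each mixture independently. Let $M^-,M^+$ be their means and $\sigma^-,\sigma^+$ their standard deviations. The next proposition shows that $R$ is the worst AUC risk obtainable by replacing scores with pool means.

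**Proposition 1.** *Every pooling satisfies $P(M^-\ge M^+)\le R$. Conversely, suppose that $\mu$ is not separated, $(\alpha,\beta)$ is admissible, and $0<\eta<1$. Then there are a pooling and a number $\Delta>0$ such that*
$$P(M^->M^+)\ge(\alpha\otimes\beta)\{u\ge s\}-\eta,\tag{3}$$
*and such that for every $t$ some $t'$ satisfies*
$$P(M^-\ge t'+\Delta)\ge\alpha[t,\infty)-\eta,\qquad P(M^+\le t'-\Delta)\ge\beta(-\infty,t]-\eta.\tag{4}$$

*Proof.* By Jensen's inequality, the distributions of $M^-$ and $M^+$ form an admissible pair. This proves the first claim.

For the converse, place the missing mass of $\alpha$ at a point $u_0$ below the supports of $\alpha$ and $U$. Condition (2) is unaffected for $t\ge u_0$, and for $t<u_0$ both of its sides have slope $-1$. Thus we may assume that $\alpha$ is the distribution of a random variable $U'$.

Strassen's theorem [15] states that if $E[U'-t]^+\le E[U-t]^+$ for all $t$, then some coupling satisfies $E[U\mid U']\ge U'$. Take the conditional distributions of $U$ given $U'$ as the negative pools, and treat $\beta$ symmetrically. This gives mixtures, so far with real weights, in which $M^-\ge U'$ and $M^+\le S'$, where $S'$ has distribution $\beta$.

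Let $\theta=\eta/3$, and let $\chi>0$ be at most $\theta$ times the smallest atom mass of $\mu^-$ and $\mu^+$. Replace each negative pool $\nu$ by $(1-\chi)\nu+\chi\delta_{\max U}$, and multiply its weight by $1-\theta$. These pools together are dominated by $\mu^-$, and the remainder becomes one further pool. Do the same in the positive class using $\min S$.

Put $\Delta=\chi(\max U-\min S)/4>0$ and $t'=(1-\chi)t+\chi(\max U+\min S)/2$. A negative mean that was at least $t$ is now at least $t'+2\Delta$. A positive mean that was at most $t$ is now at most $t'-2\Delta$. Hence (3) and (4) hold with error $2\theta$ and with $2\Delta$ in place of $\Delta$.

Finally, approximate the amount that each pool takes from each atom by a nonnegative rational, preserving the total of each atom. A sufficiently close approximation moves every mean by less than $\Delta$ and loses at most $\theta$ more in each probability. □

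### 3.2 dAUC and bAUC

**Proposition 2.** *Every scoring function satisfies $p^2\le R\le p$. If $S$ is constant, then $R=p$.*

*Proof.* Let $(\alpha,\beta)$ be admissible and $\gamma>0$. Applying the two inequalities of (2) in turn gives
$$\gamma\,(\alpha\otimes\beta)\{u\ge s\}\le\iint[u-s+\gamma]^+d\alpha\,d\beta\le\int E[U-s+\gamma]^+d\beta\le E[U-S+\gamma]^+.$$
By (1), $R\le p$.

Now suppose $p>0$. Take $\pi$ as in Section 2, and let $\bar u\ge\bar s$ be the two means under $\pi/p$. Jensen's inequality shows that $(p\delta_{\bar u},p\delta_{\bar s})$ is admissible, so $R\ge p^2$. If $S$ is constant, then $(p\delta_{\bar u},\delta_{\bar s})$ is also admissible. □

The exponent two is sharp. Moreover, the gap affects the AUC actually delivered by bAUC maximization.

**Proposition 3.** *For every integer $L\ge3$ there is a data set in $\mathbb Q^2$ on which $\inf_wR(w)\le16/L^2$, while every maximizer of bAUC over $\mathbb R^2$ has $r(w)\ge(1-L^{-2})/L$.*

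*Proof.* The negative point is $(8L,0)$ with probability $L^{-2}$ and the origin otherwise. The positive point is $(1,-1)$ with probability $1/L$ and $(L,L)$ otherwise.

For $w=(1,0)$ we have $f(0)=8/L$, $g(L)\le1$ and $\min S=1$. For $1\le u\le L/2$, an admissible $\beta$ satisfies $\beta(-\infty,u]\le g(L)/(L-u)\le2/L$. Therefore $\beta(-\infty,u]\le2[u]^+/L$ for all $u$. Integrating against $\alpha$ gives $R(w)\le2f(0)/L=16/L^2$.

For $w=(0,1)$, taking $a=1/L$ in (1) gives $p(w)\le L^{-1}+L^{-2}$.

Suppose that $w_1>|w_2|$, and rescale so that $w_1=1$. Form $\pi$ from three parts:

- all pairs containing $(8L,0)$, which contribute at least $6/L$ to $\int(u-s)\,d\pi$;
- all pairs of the origin with $(1,-1)$, which contribute at least $-2/L$;
- mass $2L^{-2}$ of the pairs of the origin with $(L,L)$, which contributes at least $-4/L$.

It follows that $p(w)\ge L^{-1}+2L^{-2}$, so $w$ does not maximize bAUC. Every maximizer therefore has $w_1\le|w_2|$. It then scores one of the two positive points no higher than the origin, which gives the bound on $r$. □

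### 3.3 dAUC and Concave Lower Bounds

Call a function $F$ of score pairs a *quasi-convex bound* if $F\ge r$ and, for all $m^+$ and $m^-$, it is quasi-convex as a function of the $N$ scores. Then $1-F$ is a quasi-concave lower bound on AUC. One example is $F=p$. In contrast with the law invariance used in [12], we let $F$ depend on both distributions rather than only on that of $U-S$.

**Proposition 4.** *The function $R$ is the pointwise minimum of all quasi-convex bounds. It is not quasi-convex, so there is no least quasi-convex bound.*

*Proof.* Let $F$ be a quasi-convex bound. Given a pooling of $\mu$, realize $\mu$ by two lists divided into blocks, one for each pool. Averaging the score vector over all permutations within blocks replaces each score by its pool mean. Thus $F(\mu)\ge P(M^-\ge M^+)$. Proposition 1, or (P4) in the separated case, gives $F\ge R$.

For the reverse inequality, fix $\mu$. Let $F=R(\mu)$ on score pairs whose partial moments are everywhere at most those of $\mu$, and let $F=1$ elsewhere. Partial moments are convex in the scores, so (P1) and (P2) show that $F$ is a quasi-convex bound.

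For the last claim, let $h_x$ give nine negative points the score $0$ and a tenth the score $1+x$. Let it give nine positive points the score $1$ and a tenth the score $x$. Then $R(h_0)\ge r(h_0)=0.19$.

At $x=1/2$ we have $f(0)=0.15$, $g(1)=0.05$ and $\min S=1/2$. An admissible $\beta$ has $\beta(-\infty,0.9]\le1/2$, so $\beta(-\infty,u]\le[u]^+/0.9$ for all $u$. Hence $R(h_{1/2})\le1/6$. By (P1), $R(h_{-1/2})=R(h_{1/2})$. Since $h_0$ is the average of $h_{1/2}$ and $h_{-1/2}$, quasi-convexity fails. □

## 4 Optimizing dAUC

Upper bounds on $f$ and $g$ at finitely many points can be imposed by linear programming. We show that polynomially many systems of such bounds suffice for a small *relative* error in $R$.

### 4.1 Templates for Partial Moments

In this subsection, $1/\varepsilon\ge10$ is an integer, and
$$\theta=\frac{\varepsilon}{2N},\qquad\lambda=\frac{1+\varepsilon}{1-\varepsilon}.$$
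A *template* is a finite list of rational pairs $(\tau_j,A_j)$. A function $f$ *obeys* it if $f(\tau_j)\le A_j$ for all $j$.

Guessing the points $\tau_j$ independently would take superpolynomial time. We avoid this by letting the rounded value and slope at one point determine the next point.

**Proposition 5.** *In time $(N/\varepsilon)^{O(1/\varepsilon)}$ one can list a family of templates with the following property. Let $U^*$ be uniform on a list of at most $N$ real numbers with maximum $1$, and let $f^*(t)=E[U^*-t]^+$. Then $f^*$ obeys a template in the family such that every nonincreasing $f$ obeying it satisfies $f\le\lambda f^*$ on $[-1/\varepsilon,1-\theta]$.*

*Proof.* Start at $\tau_0=-1/\varepsilon$. While $\tau_j<1-\theta$, round $f^*(\tau_j)$ up to an integer power $A_j$ of $1+\varepsilon$, round $P(U^*>\tau_j)$ up to an integer power $s_j$ of $2$, and set
$$\tau_{j+1}=\tau_j+\frac{\varepsilon A_j}{2s_j}.\tag{5}$$
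The decrease of $f^*$ over this step is
$$\int_{\tau_j}^{\tau_{j+1}}P(U^*>t)\,dt\le\frac{\varepsilon A_j}{2}\le\varepsilon f^*(\tau_j).$$
If $f$ is nonincreasing and obeys the template, then for $t\in[\tau_j,\tau_{j+1}]$,
$$f(t)\le A_j\le(1+\varepsilon)f^*(\tau_j)\le\lambda f^*(t).$$

It remains to count. While the process runs, $f^*(\tau_j)\in[\theta/N,1+1/\varepsilon]$ and $P(U^*>\tau_j)\in[1/N,1]$. In each step, either the tail probability falls by a factor of at least two, or it remains above $s_j/4$. In the second case, $f^*$ decreases by at least $\varepsilon f^*(\tau_j)/8$.

Consequently, a single number $B=O(\varepsilon^{-1}\log(N/\varepsilon))$ bounds the number of steps and the number of possible values of $A_j$ and of $s_j$. Both sequences are nonincreasing, so there are at most $4^B$ possibilities for each. By (5), they determine the template. □

### 4.2 The Algorithm

**Proposition 6.** *Given a data set, a cone $K$ and $\varepsilon\in(0,1]$, a deterministic algorithm returns $\hat w\in K$ with*
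$$r(\hat w)\le(1+\varepsilon)\inf_{w\in K}R(w).$$
*Its running time is $(N/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* We use the parameters of Section 4.1 and obtain the factor $1+10\varepsilon$. Rescaling $\varepsilon$ then gives the statement.

We build a list that contains, for every $w^*\in K$, a vector $w\in K$ with $R(w)\le(1+10\varepsilon)R(w^*)$. The algorithm returns the member with the smallest $r$. This suffices because $r\le R$. Below, $U=w^TX^-+b$ and $S=w^TX^++b$, with a free intercept $b$.

**Case 1: the score pair of $w^*$ is separated.** The pairs $(w,b)$ with $w\in K$ and $U\le0\le S$ at all data points form a convex cone. One element of this cone makes strict every data inequality that is strict for some element. A linear program finds it by maximizing the sum of the slacks, each capped at one. Add its $w$ to the list. By (P4), $R(w)\le R(w^*)$.

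**Case 2: the score pair of $w^*$ is not separated.** For every two templates $(\tau_j,A_j)_j$ and $(\tau'_j,A'_j)_j$, consider the system
$$\begin{aligned}&w\in K,\qquad U\le1\ \text{ and }\ S\ge0\ \text{ at all data points},\\&E[U-\tau_j]^+\le A_j,\qquad E[1-S-\tau'_j]^+\le A'_j\qquad\text{for all }j.\end{aligned}\tag{6}$$
With auxiliary variables, this is a linear program of polynomial size. If it is feasible, add one solution to the list.

By (P1), we may normalize the scores of $w^*$ so that $\max U^*=1$ and $\min S^*=0$. Apply Proposition 5 to $U^*$ and to $1-S^*$. The corresponding system (6) is feasible, and each of its solutions satisfies
$$f\le\lambda f^*\ \text{ on }[-1/\varepsilon,1-\theta],\qquad g\le\lambda g^*\ \text{ on }[\theta,1+1/\varepsilon].\tag{7}$$

Let $(\alpha,\beta)$ be admissible for such a solution. Delete the mass of $\alpha$ below $0$ and the mass of $\beta$ above $1$. By (P3), the value is unchanged and both measures now lie in $[0,1]$.

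Let $\alpha',\beta'$ be their images under the nearest-point map onto $[\theta,1-\theta]$. This map is nondecreasing, so the value does not decrease. Put $\Lambda=(1+\varepsilon)\lambda$ and $\varphi(t)=\int[u-t]^+d\alpha'(u)$. We check that $\varphi\le\Lambda f^*$ everywhere.

- For $t\ge1-\theta$, we have $\varphi(t)=0$.
- For $\theta\le t<1-\theta$, we have $\varphi(t)\le f(t)\le\lambda f^*(t)$.
- For $-1/\varepsilon\le t<\theta$, we have $f^*(t)\ge1/(2N)$. Thus $\varphi(t)\le f(t)+\theta\le(\lambda+\varepsilon)f^*(t)\le\Lambda f^*(t)$.
- For $t<\tau_0=-1/\varepsilon$, first note that
$$\alpha(\mathbb R)/\varepsilon\le f(\tau_0)\le\lambda f^*(\tau_0)\le\lambda(1+1/\varepsilon)P(U^*>\tau_0).$$
Hence $\alpha(\mathbb R)\le\Lambda P(U^*>\tau_0)$, and $\varphi(t)=\varphi(\tau_0)+\alpha(\mathbb R)(\tau_0-t)\le\Lambda f^*(t)$.

The argument for $\beta'$ is symmetric. Therefore $(\alpha'/\Lambda,\beta'/\Lambda)$ is admissible for $w^*$, and
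$$R(w)\le\Lambda^2R(w^*)=\frac{(1+\varepsilon)^4}{(1-\varepsilon)^2}R(w^*)\le(1+10\varepsilon)R(w^*).\qquad\square$$

By Proposition 4, this one algorithm matches the optimal value of every quasi-convex bound, up to the factor $1+\varepsilon$.

### 4.3 Generalization

Definition 1 and (P2) also apply to arbitrary integrable scores. The guarantee extends to this setting without any bound on norms, margins or tails.

**Proposition 7.** *Let $X^+,X^-$ have arbitrary distributions on $\mathbb Q^d$ with finite means, and let $\varepsilon,\eta,\rho\in(0,1)$. From $\mathrm{poly}(d,1/\varepsilon,1/\eta,\log(2/\rho))$ independent samples of each class, one can compute $\hat w\in K$ such that, with probability at least $1-\rho$, the population risks satisfy*
$$r(\hat w)\le(1+\varepsilon)^3\inf_{w\in K}R(w)+\eta.$$
*For fixed $\varepsilon$, the time is polynomial in the encoding length of the samples and of $K$.*

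*Proof.* Draw $n=\lceil4\varepsilon^{-2}\ln(2/\rho)\rceil$ independent data sets, each with $m$ points per class. Apply Proposition 6 to each, and return the output with the smallest empirical risk on its own data set.

Fix $w^*$ with $R(w^*)\le\inf_KR+\eta/16$. Daniels' theorem [4] states that the empirical distribution function $F_m$ of $m$ independent uniform variables satisfies
$$P\big(F_m(x)\le(1+\varepsilon)x\text{ for all }x\in[0,1]\big)=\frac{\varepsilon}{1+\varepsilon}.$$
By the quantile transformation, with at least this probability all empirical tail probabilities of $U^*$ are at most $1+\varepsilon$ times the true ones. Integrating gives $\hat f\le(1+\varepsilon)f$. The same holds independently for $g$. By (P2), each data set has $\hat R(w^*)\le(1+\varepsilon)^2R(w^*)$ with probability at least $\varepsilon^2/4$. Some data set has this property with probability at least $1-\rho/2$.

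By uniform convergence for halfspaces [16], a choice $m=O((d+\log(n/\rho))/\eta^2)$ ensures the following with probability at least $1-\rho/2$. In every data set and each class, all halfspace probabilities are within $\eta/8$ of their true values. Replacing one class at a time then gives $|\hat r(w)-r(w)|\le\eta/4$ for all $w$.

On both events, $r(\hat w)\le(1+\varepsilon)^3R(w^*)+\eta/4$, which proves the claim. □

## 5 dAUC Is the Limit of Efficient Maximization

### 5.1 Attainable Bounds

**Definition 2.** *A function $F$ of rational score pairs is attainable if, for every rational pair $\mu$ and every $\varepsilon>0$, some polynomial-time algorithm does the following. Given an input in which some $w\in K$ has score pair $\mu$, it returns $\hat w\in K$ with $r(\hat w)\le F(\mu)+\varepsilon$. We say attainable with cones if $K$ is part of the input, and attainable without constraints if $K=\mathbb R^d$.*

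*The function $F$ is monotone if it does not increase when $\mu^-$ is made stochastically smaller or $\mu^+$ stochastically larger.*

The algorithm may depend on $\mu$, and $F$ need not be convex or computable. The dimension $d$ is part of the input. The functions $r$, $p$ and $R$ are all monotone.

**Proposition 8.** *The function $R$ is attainable in both senses. Suppose that $\mathrm P\ne\mathrm{NP}$, and let $\mu$ be a rational score pair.*

*(a) If $F$ is attainable with cones, then $F(\mu)\ge R(\mu)$.*

*(b) If $F$ is attainable without constraints and $R(\mu)\le1/2$, then $F(\mu)\ge R(\mu)/2$.*

*(c) If, in (b), $F$ is also monotone, then $F(\mu)\ge R(\mu)$.*

Propositions 2 and 8 also locate bAUC precisely. With cones, it is the optimal guarantee when the positive scores are constant. In general, its risk can be as large as a constant times the square root of the optimal guarantee.

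### 5.2 Proof of the Lower Bounds

We use data sets in which an efficient algorithm can recover pool means, but cannot recover the individual scores within a pool.

**Proposition 9.** *Fix a pooling of a rational score pair $\mu$, and fix $\eta>0$. Given a data set and a cone $K$, it is NP-hard to distinguish the following cases.*

**Yes:** *Some $w\in K$ has score pair $\mu$.*

**No:** *Both of the following hold.*

*(N1) For every nonzero $w\in K$ there is $c>0$ such that, in each class, the score can be coupled with the pool mean so that $P(|w^TX^\pm/c-M^\pm|>\eta)\le\eta$.*

*(N2) For every $w\in\mathbb R^d$ there are $c\in\mathbb R$ and a random variable $T\ge0$ such that*
$$r(w)\ge P\Big(c(M^--M^+)+\sqrt{(T\sigma^-)^2+(T'\sigma^+)^2}\;G\ge0\Big)-\eta.\tag{8}$$
*Here $T'$ is a copy of $T$, $G$ is standard normal, and $T,T',G$ and the two pools are independent.*

*Proof.* See Appendix A. □

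*Proof of Proposition 8.* Attainability follows from Proposition 6. For the lower bounds, write $R=R(\mu)$.

If $\mu$ is separated, use its scores as a one-dimensional data set. Then $r(w)=R$ for $w>0$ by (P4), and $r(w)=1$ for $w\le0$. All three claims follow.

Otherwise, fix a small $\theta>0$. By Proposition 1, choose a pooling with
$$R-\theta\le\rho:=P(M^->M^+)\le R.$$
Let $\Delta_0$ be the smallest positive value of $M^--M^+$.

In each part we bound $r(w)$ from below for all permitted $w$ in the No case. An attainable $F$ must be at least that bound at the score pair used in the reduction. If it were smaller, we could distinguish the two cases by running its algorithm with a time limit and evaluating the output. We then let $\theta\to0$.

**Part (a).** Take $\eta<\min\{\theta,\Delta_0/2\}$. By (N1), every nonzero $w\in K$ has $r(w)\ge\rho-2\eta\ge R-3\theta$. Also, $r(0)=1$.

**Part (b).** Take $\eta=\theta$. The probability in (8) is at least $\frac12P(c(M^--M^+)\ge0)$. This is at least $\rho/2$ if $c\ge0$, and at least $(1-\rho)/2\ge\rho/2$ if $c<0$. Thus $r(w)\ge R/2-2\theta$.

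**Part (c).** The factor of two in (b) reflects Gaussian noise that repairs some wrongly ordered pairs. We improve the scores in a way that makes this noise, on almost all pairs, either negligible or overwhelming.

Choose a rational $y$ with $0<2y<\Delta_0$, and put $Y=M^--M^+-2y$. Then
$$P(Y>0)=\rho,\qquad P(Y<0)=1-\rho\ge\rho,$$
and $y_0\le|Y|\le y_1$ for some positive constants. Choose $H>1$ so large that
$$P(2G\ge-Hy_0)\ge1-\theta,\qquad P(HG\ge y_1)\ge\tfrac12-\theta.$$

Let $J=\lceil2/\theta\rceil$. For $j\le J$, let $W_j$ equal $yn_j$ with probability $1/n_j$ and zero otherwise. Its mean is $y$ and its standard deviation is $s_j=y\sqrt{n_j-1}$. Choose the integers $n_j\ge2$ so that $s_1$ is at least every pool's standard deviation and $s_{j+1}\ge H^2s_j$.

Replace each negative pool, the distribution of some $Z$, by $J$ equally weighted pools with distributions $Z-W_j$, where $W_j$ is independent of $Z$. For positive pools use $Z+W_j$. This is a pooling of a rational pair $\tilde\mu$, and monotonicity gives $F(\tilde\mu)\le F(\mu)$.

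The new difference of means is $Y$, which is independent of the indices $j,j'$ of the two pools. A pool with index $j$ has standard deviation in $[s_j,\sqrt2s_j]$.

Apply Proposition 9 to this pooling with $\eta=\theta$. If $c=0$, the probability in (8) is at least $1/2\ge\rho$. Otherwise rescale $c$ and $T$ so that $|c|=1$.

For each value of $T$, at most one index has $Ts_j\in(1/H,H)$. Thus, with probability at least $1-\theta$, neither $Ts_j$ nor $T's_{j'}$ lies in this interval. Condition on such values of $T,T',j,j'$.

- If both products are at most $1/H$, the coefficient of $G$ is at most $2/H$. The event in (8) has probability at least $(1-\theta)P(cY>0)\ge\rho-\theta$.
- If one product is at least $H$, the coefficient is at least $H$. The event has probability at least $1/2-\theta\ge\rho-\theta$.

Therefore $r(w)\ge\rho-3\theta\ge R-4\theta$ for all $w$, and $F(\mu)\ge F(\tilde\mu)\ge R-4\theta$. □

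## 6 Generalized dAUC: Other ROC Metrics

The arguments for cones control the whole ROC curve. Define the *error region* of two measures by
$$\mathcal E(\alpha,\beta)=\bigcup_{t\in\mathbb R}\big(0,\alpha[t,\infty)\big]\times\big(0,\beta(-\infty,t]\big].$$
For the score pair of $w$, denote it by $\mathcal E(w)$. It is the region above the ROC curve, reflected vertically, and its area is $r(w)$.

Write $\mathcal E\preceq_\eta\mathcal E'$ if $(x-\eta,y-\eta)\in\mathcal E'$ whenever $(x,y)\in\mathcal E$ and $x,y>\eta$.

**Definition 3.** *An ROC loss is a function $\Psi$ from error regions to $[0,1]$ with the following property. For every $\varepsilon>0$ there is $\eta>0$ such that $\mathcal E\preceq_\eta\mathcal E'$ implies $\Psi(\mathcal E)\le\Psi(\mathcal E')+\varepsilon$. Its doubly buffered version $R_\Psi$ is the supremum of $\Psi(\mathcal E(\alpha,\beta))$ over admissible pairs.*

This condition combines monotonicity with uniform continuity. Since $\mathcal E\preceq_\eta\mathcal E'$ implies that $\mathcal E\setminus\mathcal E'$ has area at most $2\eta$, it covers partial AUC risk over any fixed range of false positive rates.

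**Proposition 10.** *Fix $\varepsilon>0$ and an ROC loss $\Psi$ that can be evaluated to any fixed accuracy in polynomial time.*

*(a) A polynomial-time algorithm returns $\hat w\in K$ with $\Psi(\mathcal E(\hat w))\le\inf_{w\in K}R_\Psi(w)+\varepsilon$.*

*(b) Fix a rational pair $\mu$, and let $K$ be part of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns $\hat w\in K$ with $\Psi(\mathcal E(\hat w))\le R_\Psi(\mu)-\varepsilon$ on all inputs in which some $w\in K$ has score pair $\mu$.*

*Proof.* (a) Use the list from Proposition 6 with a sufficiently small accuracy parameter, and select by $\Psi$. In Case 1 of that proof, $\mathcal E(w)\subseteq\mathcal E(w^*)$.

In Case 2, take $(\alpha,\beta)$ to be the score pair of the solution of (6). Deleting mass outside $[0,1]$ does not change the error region, and a common nondecreasing map can only enlarge it. Hence
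$$\mathcal E(w)\preceq_{\Lambda-1}\mathcal E(\alpha'/\Lambda,\beta'/\Lambda).$$
The last pair is admissible for $w^*$, and $\Lambda$ can be made arbitrarily close to one.

(b) If $\mu$ is separated, then (P3) and the proof of (P4) show that every admissible error region lies in that of $\mu$. The one-dimensional data set of Section 5.2 then suffices.

Otherwise, choose an admissible pair with $\Psi(\mathcal E(\alpha,\beta))\ge R_\Psi(\mu)-\varepsilon/3$. Apply Proposition 1 with a small $\eta$, and then Proposition 9 with parameter $\min\{\eta,\Delta\}$. In the No case, (4) and (N1) give $\mathcal E(\alpha,\beta)\preceq_{2\eta}\mathcal E(w)$ for every nonzero $w\in K$. This also holds for $w=0$, whose error region is the whole square.

For small $\eta$, every $w\in K$ therefore has $\Psi(\mathcal E(w))\ge R_\Psi(\mu)-2\varepsilon/3$. The proposed algorithm would distinguish the two cases. □

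## 7 Conclusion

Buffering each class separately uses the independence of the two scores, which bAUC discards. The resulting risk can be as small as a constant times the square of the bAUC risk, and its optimal value can be matched in polynomial time to any fixed relative accuracy. Assuming $\mathrm P\ne\mathrm{NP}$, it is the best attainable bound with cone constraints. Without constraints and for $R\le1/2$, it is the best monotone bound and is within a factor of two of the best bound.

We have not determined the exact threshold for unrestricted weights without monotonicity. Our lower bounds do not apply to algorithms that output nonlinear scoring functions. The exponent in our running time also grows with $1/\varepsilon$, and a practical method with a comparable guarantee remains to be found.

## Appendix A: Proof of Proposition 9

### A.1 Smooth Label Cover

An instance consists of a connected regular graph $(V,\mathsf E)$ and, for each edge $e$ and endpoint $v$, a map $\pi_{ev}:[q]\to[k]$. A labeling $A:V\to[q]$ satisfies $e=vv'$ if $\pi_{ev}(A(v))=\pi_{ev'}(A(v'))$. We use the following result of [7], in the form stated in [2, Theorem 2.1].

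*For all $\zeta,\gamma>0$ there are integers $q,k$ and $\ell$, with $\ell$ depending only on $\zeta$, for which it is NP-hard to distinguish instances with a labeling satisfying all edges from instances in which every labeling satisfies less than a $\zeta$ fraction. The instances have these properties:*

1. *For each $v$ and labels $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
2. *Every preimage $\pi_{ev}^{-1}(j)$ has at most $\ell$ elements.*
3. *Every set of $\kappa|V|$ vertices spans at least $\kappa^2|\mathsf E|/2$ edges.*

### A.2 The Data Set

Let $\bar\sigma$ be the largest standard deviation of a pool. Choose $C$ such that every pool is supported within $C$ standard deviations of its mean. Fix $\kappa\in(0,1)$ with
$$(C+2)\kappa\le\eta,\qquad\kappa+\kappa^2\bar\sigma^2/\eta^2\le\eta.$$
Set $\zeta=\kappa^6/64$, which determines $\ell$. Then set $\gamma=\frac{\kappa^2}{4}\big(\frac{\kappa^2}{16\ell^2}\big)^2$.

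Following [7, 2], let $\mathcal H$ be the subspace of vectors $u=(u_v)_{v\in V}$, with $u_v\in\mathbb R^q$, satisfying
$$\sum_{i\in\pi_{ev}^{-1}(j)}u_v(i)=\sum_{i\in\pi_{ev'}^{-1}(j)}u_{v'}(i)\qquad\text{for all }e=vv'\text{ and }j\in[k].\tag{9}$$
The orthogonal projection $\Pi$ onto $\mathcal H$ is rational and computable in polynomial time. Put $d=q|V|$ and $K=\{u\in\mathcal H:u\ge0\}$.

To generate a point of either class, choose a uniform vertex $v$ and a random pool of that class. Draw $Z_1,\dots,Z_q$ independently from the pool. Place them in block $v$, put zeros in the other blocks, and apply $\Pi$. The pool probabilities are fixed rationals and $q$ is constant. Each class is therefore uniform on an explicit list of $O(|V|)$ rational points.

For $u=\Pi w$, the score of such a point is $\sum_iu_v(i)Z_i$. If a labeling $A$ satisfies all edges, let $u_v$ be the unit vector indexed by $A(v)$. Then $u\in K$, and its score is $Z_{A(v)}$. Its score pair is exactly $\mu$, which proves the Yes case.

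### A.3 Most Blocks Have No Large Coordinate

Assume now that every labeling satisfies less than a $\zeta$ fraction of edges, and fix $u\in\mathcal H$. Call $v$ *flat* if $\|u_v\|_\infty\le\kappa\|u_v\|_2$. This includes $u_v=0$. We claim that fewer than $\kappa|V|$ vertices are not flat.

Suppose otherwise. For each vertex that is not flat, define
$$I_v=\Big\{i:|u_v(i)|\ge\frac\kappa2\|u_v\|_2\Big\},\qquad I'_v=\Big\{i:|u_v(i)|\ge\frac{\kappa}{4\ell}\|u_v\|_2\Big\}.$$
Their sizes are at most $4/\kappa^2$ and $16\ell^2/\kappa^2$.

By property 3, at least a $\kappa^2/2$ fraction of the edges join two such vertices. By property 1, at most a $\gamma(16\ell^2/\kappa^2)^2=\kappa^2/4$ fraction of all edges have an endpoint $v$ at which $\pi_{ev}$ is not injective on $I'_v$. Discard those edges.

Consider a remaining edge $e=vv'$, with its endpoints named so that $\|u_v\|_2\ge\|u_{v'}\|_2$. Choose $i$ with $|u_v(i)|>\kappa\|u_v\|_2$, and put $j=\pi_{ev}(i)$. The other labels in this preimage lie outside $I'_v$. By property 2, the left side of (9) has absolute value at least
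$$\tfrac34\kappa\|u_v\|_2\ge\tfrac34\kappa\|u_{v'}\|_2.$$
On the right side, labels outside $I'_{v'}$ contribute at most $\frac14\kappa\|u_{v'}\|_2$ in absolute value, and at most one label lies in $I'_{v'}$. Such a label must therefore exist and belong to $I_{v'}$.

Label each vertex that is not flat by an independent uniform element of $I_v$, and label the others arbitrarily. Each remaining edge is satisfied with probability at least $\kappa^4/16$. The expected fraction of satisfied edges is at least $\kappa^6/64=\zeta$, a contradiction.

### A.4 The No Case

Fix $w$ and put $u=\Pi w$. Summing (9) over $j$ and using connectivity shows that $c=\sum_iu_v(i)$ does not depend on $v$. Given $v$ and a pool with mean $M$ and standard deviation $\sigma$, the score has mean $cM$ and standard deviation $\|u_v\|_2\,\sigma$.

**Proof of (N1).** If $w\in K$ is nonzero, then $u=w\ge0$ and $c>0$. At a flat vertex,
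$$\|u_v\|_2^2\le c\|u_v\|_\infty\le c\kappa\|u_v\|_2,$$
so $\|u_v\|_2\le\kappa c$. Chebyshev's inequality and Section A.3 give
$$P\big(|w^TX^\pm/c-M^\pm|>\eta\big)\le\kappa+\kappa^2\bar\sigma^2/\eta^2\le\eta.$$

**Proof of (N2).** The vertices $v,v'$ used by the negative and positive points are both flat with probability at least $1-2\kappa$. Condition on such vertices and on the two pools. Then $U-S-c(M^--M^+)$ is a sum of independent centered variables with total variance
$$D^2=(\|u_v\|_2\,\sigma^-)^2+(\|u_{v'}\|_2\,\sigma^+)^2.$$
Each summand has absolute value at most $C\kappa D$.

If $D>0$, the Berry–Esseen theorem [13] bounds the Kolmogorov distance between this sum and $DG$ by the sum of the third absolute moments divided by $D^3$. This is at most $C\kappa$. If $D=0$, the two distributions coincide.

Let $T=\|u_v\|_2$ for a uniformly chosen flat vertex $v$. Averaging over flat vertices and pools gives (8) with error at most $(C+2)\kappa\le\eta$. □

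## References

1. Ben-David S, Loker D, Srebro N, Sridharan K (2012) Minimizing the misclassification error rate using a surrogate convex loss. In: Proceedings of ICML. arXiv:1206.6442
2. Briët J, Regev O, Saket R (2015) Tight hardness of the non-commutative Grothendieck problem. In: Proceedings of FOCS. arXiv:1412.4413
3. Chakrabarty D, Swamy C (2019) Approximation algorithms for minimum norm and ordered optimization problems. In: Proceedings of STOC
4. Daniels HE (1945) The statistical theory of the strength of bundles of threads. I. Proceedings of the Royal Society A 183:405–435
5. Feldman V, Gopalan P, Khot S, Ponnuswami AK (2009) On agnostic learning of parities, monomials, and halfspaces. SIAM Journal on Computing 39(2):606–645
6. Guruswami V, Raghavendra P (2009) Hardness of learning halfspaces with noise. SIAM Journal on Computing 39(2):742–765
7. Guruswami V, Raghavendra P, Saket R, Wu Y (2016) Bypassing UGC from some optimal geometric inapproximability results. ACM Transactions on Algorithms 12(1)
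8. Herbrich R, Graepel T, Obermayer K (2000) Large margin rank boundaries for ordinal regression. In: Advances in Large Margin Classifiers, MIT Press, pp 115–132
9. Hoeffding W, Shrikhande SS (1955) Bounds for the distribution function of a sum of independent, identically distributed random variables. Annals of Mathematical Statistics 26(3):439–449
10. Mafusalov A, Uryasev S (2018) Buffered probability of exceedance: mathematical properties and optimization. SIAM Journal on Optimization 28(2):1077–1103
11. Nemirovski A, Shapiro A (2006) Convex approximations of chance constrained programs. SIAM Journal on Optimization 17(4):969–996
12. Norton M, Uryasev S (2019) Maximization of AUC and Buffered AUC in binary classification. Mathematical Programming 174:575–612
13. Shevtsova IG (2010) An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics 82(3):862–864
14. Shiina M, Ikeda S, Takano Y (2026) Buffered AUC maximization for scoring systems via mixed-integer optimization. arXiv:2601.05544
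15. Strassen V (1965) The existence of probability measures with given marginals. Annals of Mathematical Statistics 36(2):423–439
16. Talagrand M (1994) Sharper bounds for Gaussian and empirical processes. Annals of Probability 22(1):28–76
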